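# The Sample Complexity of Boosting Algorithms Constructed from SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A support vector machine (SVM) becomes a boosting algorithm when the coordinates of its feature space serve as base hypotheses and the $\ell_1$-norm replaces the $\ell_2$-norm. We determine how many training examples this translation costs. On problems with SVM margin $\gamma$ in dimension $J\ge\gamma^{-2}$, the booster needs $\Theta(\sqrt J/\gamma)$ examples, the geometric mean of the dimension and the SVM's $\gamma^{-2}$. This follows from a characterization that holds for every set of linear base hypotheses. For the Gaussian kernel in its usual basis the loss is superpolynomial. We also find the optimal sample complexity for each number of base hypotheses. A fixed hypothesis set must be exponentially large to match the SVM, whereas a single random rotation of the feature space removes all dependence on the dimension.

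**Keywords—** Boosting, SVMs, sample complexity, margins, one-class classification, Bernstein numbers

## I. INTRODUCTION

Boosting methods and SVMs both look for a hyperplane of large margin, but they measure the margin in different norms [1], [2]. Rätsch, Mika, Schölkopf and Müller [3] made this observation into a recipe for designing algorithms. One takes the coordinates of the SVM's feature space as base hypotheses and solves the analogous program with the $\ell_1$-norm. Applied to the one-class SVM [4], the recipe yields one-class leveraging. An SVM and its translation separate the same training sets, but they need not learn equally fast.

We ask two questions. If the SVM solves a problem with margin $\gamma$, how many examples does its translation need? And since a kernel fixes the feature space but not its coordinates, can better base hypotheses avoid the loss? For a feature space of dimension $J\ge\gamma^{-2}$ we obtain the following worst-case answers, with no logarithmic factors hidden.

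| Base hypotheses | Examples needed |
|---|---|
| all unit vectors (the SVM itself) | $\Theta(\gamma^{-2})$ |
| any fixed orthonormal basis (the recipe) | $\Theta(\sqrt J/\gamma)$ |
| the best fixed set of $M\ge J$ linear hypotheses | $\Theta\big(\gamma^{-2}+\gamma^{-1}\sqrt{J/\ln(2M/J)}\big)$ |
| a random orthonormal basis | $O(\gamma^{-2})$ |

The usual margin bounds do not give these answers. The recipe guarantees an $\ell_1$-margin of $\rho=\gamma/\sqrt J$. Bounds of the form $\rho^{-2}\ln J$ [2], [5], recently made tight for voting classifiers [6], then exceed the trivial bound $J$. The corresponding lower bounds use specially built hypothesis sets [7], while ours apply to every given set. Finer analyses of $\ell_1$-margin maximization assume independent features (e.g. [8], [9]). Margins in different norms are compared in [10]. For the opposite translation, from $\ell_1$ to $\ell_2$, a cost linear in $J$ is known [11], [12].

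The closest work is that of Mendelson and Schechtman [13], who computed shattering dimensions of $\ell_p$-balls. Their estimates can be used for the upper half of Corollary 7. However, a shattering dimension does not tell us whether the particular solution of a boosting program is bad. We show that in the worst case it is, for every hypothesis set, and we then optimize over these sets.

Section II fixes the setting, and Section III proves the general characterization. Section IV treats the recipe, including its learning curve and the Gaussian kernel. Section V is concerned with the choice of hypotheses. The more technical proofs are collected in the appendix.

## II. SVMS, BOOSTING AND SAMPLE COMPLEXITY

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Appendix I lists the main symbols.

### A. Support Vector Machines

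Let $k$ be a kernel with $k(\mathbf x,\mathbf x)\le1$ and feature map $\Phi$ into $\mathcal F=\mathbb R^J$. Unless stated otherwise, $J$ is finite. An example enters only through the *pattern* $\mathbf z=y\Phi(\mathbf x)$, with $y=1$ in one-class problems. The training patterns $\mathbf z_1,\dots,\mathbf z_N$ are drawn independently from a distribution $P$ on the unit ball. We say that $P$ has *margin* $\gamma\in(0,1/2]$ if some unit vector $\mathbf v$ satisfies $\langle\mathbf v,\mathbf z\rangle\ge\gamma$ almost surely.

Write $\rho(\mathbf w)=\min_i\langle\mathbf w,\mathbf z_i\rangle$ and
$$\operatorname{err}(\mathbf w)=P\big(\langle\mathbf w,\mathbf z\rangle\le0\big),\qquad \operatorname{err}_+(\mathbf w)=P\big(\langle\mathbf w,\mathbf z\rangle\le\rho(\mathbf w)/2\big).$$
The first is the classification error. The second is the false alarm rate of a one-class classifier with a lowered threshold (cf. [4]). The SVM maximizes $\rho(\mathbf w)$ subject to $\|\mathbf w\|_2\le1$. By the leave-one-out bound, its expected error is $O(1/(\gamma^2N))$ [1].

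### B. Boosting

A *hypothesis set* is a compact set $\mathcal H=-\mathcal H$ that spans $\mathcal F$. An element $\mathbf u$ stands for the base hypothesis $\langle\mathbf u,\Phi(\cdot)\rangle$. Put $\|\mathbf a\|_{\mathcal H}=\max_{\mathbf u\in\mathcal H}\langle\mathbf u,\mathbf a\rangle$. The booster solves
$$\rho^*=\max_{\mathbf w\in\operatorname{conv}\mathcal H}\rho(\mathbf w)=\min_{\mathbf d}\Big\|\sum_i d_i\mathbf z_i\Big\|_{\mathcal H},\tag{1}$$
where $\mathbf d$ ranges over probability vectors and the equality is the minimax theorem. The norm on the right is the largest *edge* of a hypothesis under the weighting $\mathbf d$. The recipe of [3] uses $\mathcal H=\{\pm\mathbf e_1,\dots,\pm\mathbf e_J\}$, and the Euclidean unit sphere gives the SVM.

The *sample complexity* $N_{\mathcal H}(\gamma)$ is the least $N\ge1$ for which (1) has expected error at most $1/10$ under every $P$ with margin $\gamma$. Upper bounds on it apply to all kernels, and the linear kernel realizes every $P$. We prove upper bounds for $\operatorname{err}_+$ and the worst solution of (1), and lower bounds for $\operatorname{err}$ and the best solution. The results therefore hold for both errors and any tie-breaking rule.

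### C. Two Tools

A set $\mathcal W\subseteq\mathcal F$ *$t$-shatters* the points $\mathbf z_1,\dots,\mathbf z_K$ if there are levels $b_i$ with the following property. For every index set $I$, some $\mathbf w\in\mathcal W$ has $\langle\mathbf w,\mathbf z_i\rangle\ge b_i+t$ for $i\in I$ and $\langle\mathbf w,\mathbf z_i\rangle\le b_i$ for $i\notin I$.

Now clip the functions $\langle\mathbf w,\cdot\rangle$ to $[0,1]$, which creates no new shattered sets. The *entropy* of $\mathcal W$ on given points is the logarithm of the covering number of the clipped functions, at radius $1/8$ in the maximum norm.

**Theorem 1 (Rudelson and Vershynin [14, Eq. (1.4)]).** *There is an absolute constant $t_0>0$ such that, if $\mathcal W$ $t_0$-shatters at most $K$ of $n$ given points and $1\le K\le n$, then its entropy on them is at most $CK\ln^2(2n/K)$.*

The second tool is the standard double sample argument (e.g. [15]).

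**Lemma 2.** *Let $\mathcal W$ be fixed, or random and independent of the sample. Suppose that on any fixed $2N$ points of the unit ball its entropy is at most $\Lambda$ with probability at least $1-\delta$. Let $\epsilon^*$ be the supremum of $P(\langle\mathbf w,\mathbf z\rangle\le1/2)$ over $\mathbf w\in\mathcal W$ with $\rho(\mathbf w)\ge1$, or zero if there is no such $\mathbf w$. Then $\mathbb E\epsilon^*\le2\delta+C(\Lambda+1)/N$.*

*Proof:* Suppose $\epsilon^*>\epsilon\ge8/N$. With conditional probability at least $1/2$, a witness $\mathbf w$ has output at most $1/2$ on at least $\epsilon N/2$ points of a second sample of size $N$. Some element of a minimal cover of the double sample is then at least $7/8$ on the first sample and at most $5/8$ on those points. Under random swaps between the samples, a given element has this property with probability at most $2^{-\epsilon N/2}$. Hence $\Pr(\epsilon^*>\epsilon)\le2\delta+2e^\Lambda2^{-\epsilon N/2}$. Integration over $\epsilon\in[0,1]$ gives the claim. ■

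## III. FROM HYPOTHESIS SETS TO SAMPLE SIZES

The relevant quantities are the *Bernstein numbers*
$$r_n=\max_{\dim E=n}\ \min_{\mathbf a\in E,\ \|\mathbf a\|_2=1}\|\mathbf a\|_{\mathcal H},\qquad r_1\ge\dots\ge r_J>0.$$
Every convex combination of patterns has length at least $\gamma$, so (1) gives
$$\rho^*\ge\gamma r_J.\tag{2}$$
Thus $\gamma r_J$ is the margin earned by following the true direction when that direction is the least favourable one. We will see that a margin of order $r_n/\sqrt n$ can be earned by memorizing about $n$ patterns. For any $\gamma>0$ we record how long memorizing pays:
$$D_{\mathcal H}(\gamma)=\max\big\{n\le J:\ n=1\ \text{ or }\ r_n/\sqrt n\ge\gamma r_J\big\}.\tag{3}$$

### A. When the Booster Memorizes

Our construction extends to arbitrary $\mathcal H$ the familiar example of a dense target with sparse inputs (cf. [11]).

**Proposition 3.** *Let $145N\le D_{\mathcal H}(70\gamma)$. There is a distribution with margin $\gamma$ such that, with probability at least $0.97$, every $\mathbf w\in\operatorname{conv}\mathcal H$ satisfying*
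$$\frac1N\sum_i\langle\mathbf w,\mathbf z_i\rangle\ge\frac{\rho^*}2\tag{4}$$
*has $P(\langle\mathbf w,\mathbf z\rangle<0)>0.4$.*

*Proof:* Choose a unit vector $\mathbf v$ with $\|\mathbf v\|_{\mathcal H}=r_J$, and put $s=\gamma r_J$ and $n=144N$. By assumption $r_{n+1}\ge840s\sqrt N$. Intersecting a subspace that attains $r_{n+1}$ with $\mathbf v^\perp$, we find an $n$-dimensional $E\subseteq\mathbf v^\perp$ on which $\|\mathbf a\|_{\mathcal H}\ge840s\sqrt N\|\mathbf a\|_2$. Let
$$\mathbf z=\gamma\mathbf v+\boldsymbol\xi/2,$$
with $\boldsymbol\xi$ uniform on the unit sphere of $E$. This distribution has margin $\gamma$.

The singular values of a standard Gaussian $n\times N$ matrix lie within $\sqrt N+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [16]. For $t=3\sqrt N$ this probability exceeds $0.97$. The singular values, and hence the column lengths, then lie in $[8\sqrt N,16\sqrt N]$. Normalizing the columns shows that $[\boldsymbol\xi_1,\dots,\boldsymbol\xi_N]$ has all its singular values in $[1/2,2]$.

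On this event $\|\sum_id_i\boldsymbol\xi_i\|_2\ge1/(2\sqrt N)$ for every probability vector $\mathbf d$. So (1) yields $\rho^*\ge210s-s$. Also, the mean of the $\boldsymbol\xi_i$ has length at most $2/\sqrt N$. If $\mathbf w_E$ is the projection of $\mathbf w$ onto $E$, then (4) gives
$$104s\le s+\|\mathbf w_E\|_2/\sqrt N.$$

A test pattern has $\langle\mathbf w,\mathbf z\rangle\le s+\langle\mathbf w_E,\boldsymbol\xi\rangle/2$. This is negative whenever the coordinate of $\boldsymbol\xi$ along $\mathbf w_E$ is below $-2/(103\sqrt N)$. That coordinate is symmetric and has density at most $\sqrt{n/(2\pi)}<5\sqrt N$. The error is therefore at least $1/2-10/103>0.4$. ■

Condition (4) covers more than the solutions of (1). After the other variables are eliminated, the soft margin and barrier programs of [3] maximize
$$\Psi(\mathbf f)=\max_\rho\Big\{\nu\rho-\frac1N\sum_i\phi(\rho-f_i)\Big\},\qquad f_i=\langle\mathbf w,\mathbf z_i\rangle,$$
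with $\phi(t)=\max(t,0)$ or $\phi(t)=\beta\ln(1+e^{t/\beta})$. Since $\phi$ is convex and nondecreasing,
$$\nu\min_if_i\le\Psi(\mathbf f)-\Psi(\mathbf 0)\le\frac\nu N\sum_if_i.$$
Their solutions thus have mean margin at least $\rho^*$, for all $\nu\in(0,1)$ and $\beta>0$ at once.

Stopping AdaBoost early does not help either. Scale $\mathcal H$ so that outputs lie in $(-1,1)$. An exact base learner returns edges $\theta_t\ge\rho^*$, the steps are $\alpha_t=\operatorname{artanh}\theta_t$, and the mean exponential loss is at most $\prod_t(1-\theta_t^2)^{1/2}$ [17]. By Jensen's inequality, the unnormalized mean margin is at least $-\frac12\sum_t\ln(1-\theta_t^2)\ge\frac12\sum_t\theta_t\alpha_t$. Hence every normalized iterate satisfies (4).

### B. The Matching Upper Bound

Kashin's theorem (see [18]) states that $\mathbb R^K$ has a subspace of dimension at least $K/2$ on which $\|\mathbf b\|_1\ge\kappa\sqrt K\|\mathbf b\|_2$, where $\kappa>0$ is absolute.

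**Lemma 4.** *If $\operatorname{conv}\mathcal H$ $t$-shatters $K$ points of the unit ball, then they are linearly independent. Their span contains a subspace of dimension $\lceil K/4\rceil$ on which $\|\mathbf a\|_{\mathcal H}\ge(\kappa t/4)\sqrt K\|\mathbf a\|_2$.*

*Proof:* Let $Z$ have the points as columns. Given $\mathbf b$, take half the difference of the shattering vectors for $\{i:b_i\ge0\}$ and its complement. This lies in $\operatorname{conv}\mathcal H$, so $\|Z\mathbf b\|_{\mathcal H}\ge(t/2)\|\mathbf b\|_1$, as in [13]. In particular, $Z$ is injective.

The squared singular values of $Z$ sum to at most $K$. Hence $\|Z\mathbf b\|_2\le2\|\mathbf b\|_2$ on a subspace of codimension at most $K/4$. Intersect it with Kashin's subspace and take the image under $Z$. ■

**Theorem 5.** *For every hypothesis set,*
$$D_{\mathcal H}(70\gamma)/145\le N_{\mathcal H}(\gamma)\le C\,D_{\mathcal H}(c\gamma).$$
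*Moreover, $\mathbb E\operatorname{err}_+\le C(D/N)\ln^2(2N/D)$ for $N\ge D=D_{\mathcal H}(c\gamma)$.*

*Proof:* The lower bound is Proposition 3. Put $\mathcal W=\operatorname{conv}\mathcal H/(\gamma r_J)$ and $c=\kappa t_0/4$. By (2), $\mathbf w/\rho^*\in\mathcal W$ for every solution $\mathbf w$. By Lemma 4 with $t=t_0\gamma r_J$, the set $\mathcal W$ $t_0$-shatters at most $4D$ points. Theorem 1 and Lemma 2 give the error bound for $N\ge2D$, and it is trivial for $D\le N<2D$. ■

## IV. THE COST OF THE RECIPE

### A. Changing the Norm

To compute Bernstein numbers we use a classical observation, usually attributed to V. Milman.

**Lemma 6.** *Every $n$-dimensional subspace $E\subseteq\mathbb R^M$ contains a nonzero vector that attains its $\ell_\infty$-norm in at least $n$ coordinates.*

*Proof:* Take a vertex of the polytope $E\cap[-1,1]^M$. ■

We can now treat all the programs of [19] and [3, Eq. (3)], which constrain $\|\mathbf w\|_p$.

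**Corollary 7.** *Maximizing $\rho(\mathbf w)$ subject to $\|\mathbf w\|_p\le1$ has sample complexity*
$$\asymp\begin{cases}\min\{J,\ J^{1-p/2}\gamma^{-p}\},&1\le p\le2,\\ \min\{J,\ J^{1-2/p}\gamma^{-2}\},&2\le p\le\infty.\end{cases}$$
*In particular, the recipe has sample complexity $\asymp\min\{J,\sqrt J/\gamma\}$.*

*Proof:* Here $\|\cdot\|_{\mathcal H}=\|\cdot\|_q$ with $1/p+1/q=1$. Let $p\le2$. By Lemma 6, each $n$-dimensional subspace contains a unit vector with $\|\mathbf a\|_\infty\le n^{-1/2}$, and so $\|\mathbf a\|_q\le\|\mathbf a\|_\infty^{1-2/q}\le n^{1/2-1/p}$. Coordinate subspaces attain this value. Thus $r_n=n^{1/2-1/p}$.

For $p\ge2$ we have $r_J=1$ and $r_n\le J^{1/2-1/p}$. Kashin's theorem and Hölder's inequality give $r_n\ge\kappa J^{1/2-1/p}$ for $n\le J/2$. In both cases insert these values in (3) and apply Theorem 5. ■

### B. The Learning Curve

For the recipe we can also find the exact dependence on $N$. The main step is an entropy bound that is linear in the $\ell_1$-radius and free of $J$. Appendix II-A contains its proof.

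**Lemma 8.** *Let $J\le\infty$ and $1\le W\le n$. On any $n$ points of the Euclidean unit ball, the set $\{\|\mathbf w\|_1\le W\}$ has entropy at most $CW\ln(2n/W)$.*

By Lemma 2, if the $\ell_1$-margin satisfies $\rho^*\ge1/W$ almost surely and $1\le W\le N$, then
$$\mathbb E\operatorname{err}_+\le C\,\frac WN\ln\frac{2N}W.\tag{5}$$

**Theorem 9.** *Let $\gamma\le1/6$ and $D=\sqrt J/\gamma\le N\le J$. The largest expected error of the recipe over distributions with margin $\gamma$ is $\asymp(D/N)\ln(2N/D)$.*

The upper bound is (5) with $W=D$, by (2). The lower bound is proved in Appendix II-B. The translation therefore also introduces a logarithmic factor that the SVM does not have.

### C. The Gaussian Kernel

The loss is not confined to the linear kernel. Let $k(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|_2^2/2}$ on the unit ball of $\mathbb R^m$. The usual orthonormal basis [20] gives the hypotheses
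$$h_\alpha(\mathbf x)=e^{-\|\mathbf x\|_2^2/2}\,\mathbf x^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^m.$$
Now $J=\infty$, and (1) is taken over the unit ball of $\ell_1$. Weak-* compactness ensures that the maximum is attained and that duality holds.

**Theorem 10.** *Let $\gamma$ be below a suitable absolute constant and let $m\ge\ln^2(1/\gamma)$. Over two-class problems with margin $\gamma$ for this kernel, the recipe has sample complexity*
$$m^{\Theta(\lambda)},\qquad\lambda=\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}.$$

For example, at $\gamma=1/m$ the SVM needs $O(m^2)$ examples, and its translation needs more than any polynomial in $m$.

*Proof:* For the upper bound, take the least $q$ with $(q+1)!\ge4/\gamma^2$, so that $q\asymp\lambda$. We have $\sum_{|\alpha|>q}h_\alpha(\mathbf x)^2\le1/(q+1)!$. Deleting the coordinates of degree above $q$ from the separating unit vector therefore leaves margin $\gamma/2$. At most $(m+1)^q$ coordinates remain, so (5) applies with $W=2(m+1)^{q/2}/\gamma$. Since $1/\gamma\le m^{\lambda/2}$, this is $m^{O(\lambda)}$.

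For the lower bound, let $q$ instead be the largest integer with $(48q)^{2q}\le1/\gamma$. Again $q\asymp\lambda$. Put $m'=\lfloor m/2\rfloor$ and $Q=4q-1$. Draw a uniform $q$-subset $S$ of $\{1,\dots,m'\}$ and, independently, a uniform $l\in\{0,\dots,Q\}$. Using two blocks of $m'$ coordinates, set
$$t=\cos(l\pi/Q),\qquad\mathbf x=\big(\mathbf 1_S/\sqrt{2q},\ t\mathbf 1/\sqrt{2m'}\big),\qquad y=(-1)^l.$$

Let $T_Q$ be the Chebyshev polynomial and $\mathbf v=(\mathbf 0,\mathbf 1/\sqrt{m'})$. Then $y=T_Q(\sqrt2\langle\mathbf v,\mathbf x\rangle)$. The function $e^{-\|\mathbf x\|_2^2/2}\langle\mathbf v,\mathbf x\rangle^j$ has norm $\sqrt{j!}$ in feature space, and the absolute coefficients of $T_Q$ sum to at most $(1+\sqrt2)^Q$. Hence $e^{-\|\mathbf x\|_2^2/2}T_Q(\sqrt2\langle\mathbf v,\mathbf x\rangle)$ has norm at most $(12Q)^{Q/2}$. The margin is at least $e^{-1/2}(12Q)^{-Q/2}\ge\gamma$.

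Suppose $N\le\frac12(m'/q)^{q/2}$. Since $\binom{m'}q\ge(m'/q)^q$, the sampled sets $S_i$ are distinct with probability at least $7/8$. Then $h_{\mathbf 1_{S_i}}$ vanishes on every training point except the $i$-th. The combination $\frac1N\sum_iy_ih_{\mathbf 1_{S_i}}$ shows that
$$\rho^*\ge e^{-1/2}(2q)^{-q/2}/N>(2m')^{-q/2}.$$

By complementary slackness, a solution uses only hypotheses whose absolute edge under an optimal $\mathbf d$ equals $\rho^*$. A hypothesis of degree at least $q$ in the second block is bounded by $(2m')^{-q/2}$ on the sample, so it is not used. For each $S$, the output is thus a positive function times a polynomial in $t$ of degree below $q$.

Group the $4q$ values of $t$ into $2q$ adjacent pairs. A correctly classified pair encloses a sign change, so more than $q$ pairs contain an error. The expected error is at least $\frac78\cdot\frac14>\frac1{10}$. Finally, $m'/q\ge\sqrt m$, so the sample complexity is at least $\frac12m^{q/4}$. ■

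## V. CHOOSING THE BASE HYPOTHESES

In [3], hypotheses $h_1,\dots,h_M$ correspond to the kernel $\sum_jh_j(\mathbf x)h_j(\mathbf x')$. Every family with $\sum_j\mathbf u_j\mathbf u_j^\top=I$ therefore represents the original kernel. We now determine what this freedom is worth.

### A. Fixed Hypothesis Sets

**Lemma 11.** *Let $\mathcal H=\{\pm\mathbf u_1,\dots,\pm\mathbf u_M\}$ be any hypothesis set and let $L=\ln(2M/J)$. For $1\le n\le J/8$,*
$$r_n\ge c\sqrt{J/(nL)}\;r_J.$$

*Proof:* We compare both sides with the median axis of the ellipsoid of least volume containing $\mathcal H$. Write this ellipsoid as the image of the unit ball under a positive definite matrix $A$, and put $\mathbf v_j=A^{-1}\mathbf u_j$. Then $\|\mathbf v_j\|_2\le1$. By John's theorem there is a probability vector $\boldsymbol\mu$ with $\sum_j\mu_j\mathbf v_j\mathbf v_j^\top=I/J$ (see [21]).

Order the eigenvalues of $A$ decreasingly and let $\sigma$ be the $\lceil J/2\rceil$-th. Let $V_+$ be spanned by the eigenvectors up to this index, and $V_-$ by those from this index on. Both have dimension at least $J/2$.

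The symmetric convex hull of $M\ge d$ vectors in the unit ball of $\mathbb R^d$ has inradius at most $C\sqrt{\ln(2M/d)/d}$, by the volume bound of [22], [23]. The projections of the $\mathbf u_j$ onto $V_-$ have length at most $\sigma$. Hence
$$r_J\le C\sigma\sqrt{L/J}.$$

Next we make a Dvoretzky–Rogers selection. By John's identity, some $\mathbf v_j$ has a projection of length at least $1/2$ onto any given subspace of dimension at least $J/4$. We can therefore choose $2n$ of the $\mathbf v_j$ whose projections onto $V_+$ each lie at distance at least $1/2$ from the span of their predecessors. Let $B$ have these projections as columns.

The singular values $s_1\ge\dots\ge s_{2n}$ of $B$ satisfy $\prod s_i\ge4^{-n}$ and $\sum s_i^2\le2n$. The first $n$ have product at most $2^{n/2}$, so $s_n\ge1/\sqrt{32}$. On the span $E\subseteq V_+$ of the first $n$ left singular vectors, we get $\|B^\top\mathbf b\|_\infty\ge\|\mathbf b\|_2/(8\sqrt n)$. For $\mathbf a\in A^{-1}E\subseteq V_+$ it follows that
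$$\|\mathbf a\|_{\mathcal H}\ge\|B^\top A\mathbf a\|_\infty\ge\frac{\sigma\|\mathbf a\|_2}{8\sqrt n}.$$
Thus $r_n\ge\sigma/(8\sqrt n)$. ■

The matching construction uses two properties of random rotations, proved in Appendix II-C. The first is a form of Gluskin's estimate for random polytopes [23].

**Lemma 12.** *Let $U$ be a uniformly random orthogonal $M\times M$ matrix and let $V\subseteq\mathbb R^M$ be a fixed subspace of dimension $K$. Put $L=\ln(2M/K)$ and let $t\ge1$.*

*(a) With probability at least $1-e^{-2K}$, and surely if $K=M$, all $\mathbf a\in V$ satisfy $\|U\mathbf a\|_\infty\ge c\sqrt{L/M}\,\|\mathbf a\|_2$.*

*(b) With probability at least $1-e^{-tK}$, every subspace of $V$ of any dimension $n\ge1$ contains a unit vector with $\|U\mathbf a\|_\infty\le C\big(\sqrt L+\sqrt{tK/n}\big)/\sqrt M$.*

**Theorem 13.** *For $M\ge J$,*
$$\min_{\mathcal H=\{\pm\mathbf u_1,\dots,\pm\mathbf u_M\}}N_{\mathcal H}(\gamma)\ \asymp\ \min\left\{J,\ \frac1{\gamma^2}+\frac1\gamma\sqrt{\frac J{\ln(2M/J)}}\right\}.$$
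*A single set with $\sum_j\mathbf u_j\mathbf u_j^\top=I$ attains this order for all $\gamma$.*

*Proof:* Put $L=\ln(2M/J)$. Since $r_n\ge r_J$, we always have $D_{\mathcal H}(\gamma)\ge\lfloor\min\{J,\gamma^{-2}\}\rfloor$. Lemma 11 gives $D_{\mathcal H}(\gamma)\ge\lfloor\min\{J/8,c\gamma^{-1}\sqrt{J/L}\}\rfloor$. The lower bound follows from Theorem 5.

For the upper bound, embed $\mathcal F$ as a subspace $V$ of $\mathbb R^M$. With positive probability, both parts of Lemma 12 hold for $t=1$. Fix such a $U$, and let the $\mathbf u_j$ be the projections of its rows onto $V$. Then $\sum_j\mathbf u_j\mathbf u_j^\top=I$ on $V$, and
$$r_n/r_J\le C\big(1+\sqrt{J/(nL)}\big).$$
If the left side is at least $\gamma\sqrt n$, then $n\le C(\gamma^{-2}+\gamma^{-1}\sqrt{J/L})$. Theorem 5 completes the proof. ■

When $\gamma^2J$ is large, matching the SVM within a constant factor thus requires $\ln(2M/J)=\Omega(\gamma^2J)$.

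### B. Random Coordinates

The distribution in Proposition 3 is chosen with knowledge of $\mathcal H$. If the basis is drawn independently of the problem, $J$ hypotheses suffice. Randomization is a standard way to preserve margins in few dimensions [24] or to flatten coordinates [25]. Here we keep all $J$ dimensions, use no knowledge of $\gamma$, and avoid the factor $\ln J$ that flattening alone would leave.

**Theorem 14.** *Apply the recipe in a uniformly random orthonormal basis, independent of the sample. For every $J$, every $P$ with margin $\gamma$ and every $N\ge\gamma^{-2}$,*
$$\mathbb E\operatorname{err}_+\le C\,\frac{\ln^3(2\gamma^2N)}{\gamma^2N}.$$

*Proof:* The margin and the ability to shatter grow by the same logarithmic factor, which then cancels. Let the rows of $U$ be the basis, and put $K_0=\min\{N,J\}$ and $L_0=\ln(2J/K_0)$. Apply Lemma 12(a) to a $K_0$-dimensional subspace containing the sample. Except with probability $e^{-2N}$, it gives
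$$\rho^*\ge\theta:=c\gamma\sqrt{L_0/J}.$$
Then $\mathbf w/\rho^*$ lies in $\mathcal W=\operatorname{conv}\mathcal H/\theta$, a set independent of the sample.

Let $K=\lceil C_1\gamma^{-2}\ln(2\gamma^2N)\rceil$, with $C_1\ge2$ chosen below. We may assume $K\le N$, since otherwise the claim is trivial. Put $t=2\ln(2eN/K)$, so that $1\le t\le5\ln(2\gamma^2N)$. Fix $2N$ points, and apply Lemma 12(b) to the span of each linearly independent $K$-subset. The total failure probability is at most $(2eN/K)^Ke^{-tK}\le1/N$.

Outside this event, suppose that $\mathcal W$ $t_0$-shatters $K$ of the points. Comparing Lemmas 4 and 12(b) gives
$$\gamma^2KL_0\le C\big(\ln(2J/K)+t\big)\le C(L_0+2t).$$
Since $L_0\ge\ln2$, this implies $\gamma^2K\le C_2t$, where $C_2$ does not depend on $C_1$. For $C_1>5C_2$ we have a contradiction. By Theorem 1 the entropy is therefore at most $C\gamma^{-2}\ln^3(2\gamma^2N)$, and Lemma 2 applies with $\delta=1/N$. ■

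For the Gaussian kernel, first truncate the basis as in the proof of Theorem 10. A random rotation of the remaining coordinates then lowers the sample complexity from $m^{\Theta(\lambda)}$ to $O(\gamma^{-2})$.

## VI. CONCLUSION

The sample complexity of a booster constructed from an SVM is decided by a comparison of two margins, one earned by following the true direction and one earned by memorizing. For coordinate hypotheses, memorizing can win up to about $\sqrt J/\gamma$ examples. Polynomially many additional linear hypotheses improve this by a factor of at most $O(\sqrt{\ln J})$. Rotating the feature space at random before changing the norm restores the SVM's guarantee at constant error and leaves the kernel unchanged.

Our upper bounds concern separable problems, and our lower bounds concern hypotheses that are linear in the features, as those of the recipe are. We have not determined the exact logarithmic factor in Theorem 9 for $N>J$, or whether Theorem 14 needs one at all.

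## APPENDIX

### I. NOTATION

| Symbol | Meaning |
|---|---|
| $N$, $J$, $M$ | numbers of patterns, features and hypotheses (up to sign) |
| $\gamma$, $\rho^*$ | Euclidean margin of $P$, optimal value of (1) |
| $\mathcal H$, $r_n$ | hypothesis set and its Bernstein numbers |
| $D_{\mathcal H}$, $N_{\mathcal H}$ | the dimension (3), the sample complexity |

### II. PROOFS

#### A. Proof of Lemma 8

Let $\Pi$ project onto the span of the points $\mathbf z_1,\dots,\mathbf z_n$, and put $L=\ln(2n/W)$. The numbers $b_j=\|\Pi\mathbf e_j\|_2^2$ are at most $1$ and sum to at most $n$. Coordinates with $b_j=0$ can be ignored.

We first use a weighted form of Maurey's sampling argument (cf. [5]). Round each $b_jw_j$ independently and without bias to a neighbouring integer $m_j$, and put $w'_j=m_j/b_j$. Then $\mathbb E|m_j|=b_j|w_j|$ and $\operatorname{Var}m_j\le b_j|w_j|$. Let $q_j=Wb_j/(2n)\le1/2$ and $\Gamma(\mathbf m)=\sum_j|m_j|\ln(1/q_j)$. We obtain
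$$\mathbb E\|\Pi(\mathbf w-\mathbf w')\|_2^2\le W,\qquad\mathbb E\Gamma(\mathbf m)=\sum_j|w_j|b_j\Big(L+\ln\frac1{b_j}\Big)\le W(L+1).$$
By Markov's inequality, some outcome is within a factor $3$ of both bounds. Summing over finitely supported integer vectors gives
$$\sum_{\mathbf m}e^{-\Gamma(\mathbf m)}=\prod_j\frac{1+q_j}{1-q_j}\le e^{4\sum_jq_j}\le e^{2W}.$$
So at most $e^{CWL}$ vectors have $\Gamma(\mathbf m)\le3W(L+1)$. The projected $\ell_1$-ball is covered by that many Euclidean balls of radius $\sqrt{3W}$.

We cover each of these by the Gaussian shift argument for the dual Sudakov inequality [26]. Let $T=\sqrt{2L}$ and $S=\{\mathbf a:\max_i|\langle\mathbf a,\mathbf z_i\rangle|\le T\}$, within the range of $\Pi$. Šidák's inequality [27] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $S$ has measure at least $(1-e^{-L})^n\ge e^{-W}$.

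Take vectors $\mathbf a_l$ of length at most $\sqrt{3W}$ such that any two differ in output by more than $1/8$ at some $\mathbf z_i$. The sets $16T\mathbf a_l+S$ are disjoint. Shifting a symmetric set by $\mathbf a$ multiplies its Gaussian measure by at least $e^{-\|\mathbf a\|_2^2/2}$, so there are at most $e^{W+768WL}$ such vectors. A maximal family is a cover of radius $1/8$. Combining the two covers proves the lemma. ■

#### B. Proof of the Lower Bound in Theorem 9

The assumptions imply $D\ge36$. Put
$$G=\lfloor D/8\rfloor,\qquad g=\lfloor2\sqrt{N/D}\rfloor,\qquad t=\frac1{4g},\qquad\eta=\frac1{10Gg^2}.$$
Label one coordinate $0$, and label $Gg\le J/4$ others by pairs $(a,b)$ with $1\le a\le G$ and $1\le b\le g$. The remaining set $R$ has at least $J/2$ elements. The patterns are one half of the following vectors.

| Vector | Probability |
|---|---|
| $\mathbf z^+=\frac4D\big(\sum_{j\in R}\mathbf e_j+\sum_{a,b}(1-\eta b)\mathbf e_{ab}\big)$ | $1/4$ |
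| $\mathbf z^a=(1-2t)\mathbf e_0+t\sum_b\mathbf e_{ab}$ | $1/(4G)$ each |
| $\mathbf z^{ab}=\mathbf e_0-\mathbf e_{ab}$, for $b<g$ | $p=(\ln g)/(2N)$ each |
| $\mathbf z^0=\mathbf e_0$ | the rest |

The third row has total mass at most $Gg^2/(2N)\le1/4$. The vector $2\mathbf e_0+D\mathbf 1_R/(4|R|)$ has inner product at least $1$ with every listed vector. Its squared length is at most $4+1/(8\gamma^2)\le1/(4\gamma^2)$, so the distribution has margin $\gamma$.

Up to scaling, the booster minimizes $\|\mathbf w\|_1$ subject to $\langle\mathbf w,\mathbf z\rangle\ge1$ for the listed vectors seen in the sample. Suppose $\mathbf z^0$ and $\mathbf z^+$ are seen. Let $A$ be the set of $a\ge1$ for which $\mathbf z^a$ is seen. Let $b_a$ be the least $b$ for which $\mathbf z^{ab}$ is unseen, with $b_a=g$ if there is none. Set $w_0=1$ and $w_{ab_a}=2$ for $a\in A$, and add just enough nonnegative weight on $R$ to satisfy the constraint of $\mathbf z^+$. This gives a feasible vector of norm
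$$W_0=1+D/4+2\eta\sum_{a\in A}b_a.$$

Now take any feasible $\mathbf w$. Put $\delta=w_0-1\ge0$ and $w^+_{ab}=\max(w_{ab},0)$. For $a\in A$ the constraints give $\sum_bw^+_{ab}\ge2-4g\delta$, and $w^+_{ab}\le\delta$ for $b<b_a$. Hence
$$\sum_bb\,w^+_{ab}\ge2b_a-5g^2\delta+\sum_{b>b_a}w^+_{ab}.$$
Using the constraint of $\mathbf z^+$, we find
$$\|\mathbf w\|_1\ge1+\delta+\frac D4+\eta\sum_{a\in A}\sum_bb\,w^+_{ab}\ge W_0+\frac\delta2+\eta\sum_{a\in A}\sum_{b>b_a}w^+_{ab}.$$
Every minimizer therefore has $\delta=0$ and $w_{ab_a}\ge2$ for $a\in A$. It misclassifies $\mathbf z^{ab_a}$ whenever $a\in A$ and $b_a<g$.

Each $\mathbf z^{ab}$ is unseen with probability $(1-p)^N\ge1/g$. Multinomial counts are negatively associated [28], so $\Pr(b_a=g)\le(1-1/g)^{g-1}\le1/2$. The probability that one of $\mathbf z^a,\mathbf z^0,\mathbf z^+$ is unseen is at most $e^{-2}+2(3/4)^{36}<1/6$. Thus $\mathbb E\operatorname{err}\ge Gp/3$. The claim follows from $G\ge D/16$ and $g^3\ge2N/D$. ■

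#### C. Proof of Lemma 12

(a) If $M/K$ is at most an absolute constant, use $\|U\mathbf a\|_\infty\ge\|\mathbf a\|_2/\sqrt M$. Otherwise, note that $UV$ is distributed as the range of a standard Gaussian $M\times K$ matrix $G$. We have $\|G\|\le4\sqrt M$ except with probability $e^{-2M}$ [16].

For large $M/K$, each halfspace $\{\mathbf g:\langle\mathbf g,\mathbf b\rangle\ge\sqrt L/2\}$ with $\|\mathbf b\|_2=1$ has Gaussian measure above $\epsilon=\sqrt{K/M}$. By the $\epsilon$-net theorem [29], the probability that one of these halfspaces contains no row of $G$ is at most
$$2\Big(\frac{2eM}{K+1}\Big)^{K+1}2^{-\epsilon M/2}\le e^{-3K},$$
again for large $M/K$. Outside the two exceptional events, $\|G\mathbf b\|_\infty\ge\frac18\sqrt{L/M}\,\|G\mathbf b\|_2$ for all $\mathbf b$.

(b) Put $T=\sqrt{2L}$, and let $\varphi$ be the Euclidean distance to $[-T,T]^M$. For a fixed unit vector $\mathbf a$, the vector $\mathbf g=\sqrt M\,U\mathbf a$ is uniform on the sphere of radius $\sqrt M$. Its coordinates satisfy $\Pr(|g_j|>s)\le2e^{-s^2/2}$ [21]. Hence
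$$\mathbb E\varphi(\mathbf g)^2\le4M\int_0^\infty s\,e^{-(T+s)^2/2}\,ds\le4Me^{-L}=2K.$$

On this sphere, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $2e^{-cs^2}$ [30]. Take a $1/2$-net of the unit sphere of $V$ with at most $5^K$ elements. With probability at least $1-e^{-tK}$, we have $\varphi(\sqrt M\,U\mathbf a)\le C\sqrt{tK}$ on the whole net. Twice the convex hull of the net contains the unit ball of $V$. So for every unit $\mathbf a\in V$, the vector $\sqrt M\,U\mathbf a$ lies within $2C\sqrt{tK}$ of $[-2T,2T]^M$.

In a given $n$-dimensional subspace, Lemma 6 provides a unit vector $\mathbf a$ for which $n$ coordinates of $U\mathbf a$ have maximal modulus. It satisfies $\sqrt n\,(\sqrt M\|U\mathbf a\|_\infty-2T)\le2C\sqrt{tK}$, which is the claim. ■
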